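# Optimal Learning with Few Examples per Class: A Phase Transition for Long-Tailed Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Known minimax rates for the cross-entropy (CE) loss in nonparametric long-tailed learning require every class to be observed many times. We study rare classes that have only $k$ examples, where $k$ may stay bounded. The class-conditional densities are $\alpha$-Hölder with respect to a reference measure from which unlabeled points are available, and they satisfy a small value bound with exponent $\beta\ne1$. They are drawn, independently of the class sizes, from an arbitrary unknown population. Performance is measured by the CE regret against the best algorithm that knows this population.

Let $\theta=(1+\beta\wedge1)\alpha/((1+\beta\wedge1)\alpha+d)$. Given $N$ head classes with $m>k$ examples each, the minimax regret on between $2$ and $N$ tail classes is $N^{o(1)}((Nm)^{-\theta}+N^{-1})$ if $k^{1-\theta}=o(\log N)$. It is of order $k^{-\theta}$, however large $m$ is, if $k^{1-\theta}\ge C\log N$. We also determine the regret for equally likely classes on both sides of this threshold, and for Zipf class sizes up to a constant factor. These last two results extend to a fixed list of classes in random order, against an oracle that knows the list.

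## 1 Introduction

In long-tailed data, most classes appear only a few times. A standard approach estimates the conditional class probability (CCP) function and reweights it to the test distribution (Menon et al., 2021). Wen, Betken & Hang (2025) proved that, with kernel logistic regression, this approach attains the minimax excess CE risk $n^{-\theta}$ up to an arbitrarily small loss in the exponent. They assume Hölder smoothness $\alpha\le1$ and the small value bound of Bos & Schmidt-Hieber (2022). Their classes and class probabilities are fixed as $n\to\infty$, so even the rarest class eventually has of order $n$ examples.

When a class has only $k$ examples, no method can guarantee a vanishing excess risk over the true CCP. The useful question is then how much the frequent classes can teach about the rare ones. The most they could reveal is the population from which classes come. The optimal use of that knowledge is a function of $k$ examples and a test point, that is, of $(k+1)d$ variables. One might therefore expect a severe curse of dimensionality.

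Earlier work treats related questions under other assumptions.

- Theories of learning from many tasks usually posit a shared hypothesis space or representation of limited complexity (Baxter, 2000; Tripuraneni et al., 2020).
- Empirical Bayes theory (Robbins, 1956) allows an arbitrary population, but its sharp results mainly concern finite-dimensional parameters; see Cannella et al. (2026) for recent work. Li & Yang (2026) study the recalibration of many related problems.
- Without covariates, Orlitsky & Suresh (2015) and Han et al. (2025) determine the optimal regret of Good–Turing type estimation against an oracle that knows the distribution up to relabeling. These are the closest results to ours.
- Mixtures of a bounded number of product densities are known to escape the curse of dimensionality (Vandermeulen & Ledent, 2021). Here the number of components is unrestricted and the number of factors grows.
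- Rates of the form $(Nm)^{-\theta}+N^{-1}$ are known for the mean of a population of curves (Cai & Yuan, 2011). Our target is the entire nonlinear Bayes rule.

In this paper, we show that the curse does not occur until $k$ reaches the order $(\log N)^{1/(1-\theta)}$. Beyond that order, the head classes no longer improve the worst-case rate. The reason is that $k$ examples distinguish about $\exp(k^{1-\theta})$ shapes of a class. The dimension $(k+1)d$ enters the bounds through this prefactor and leaves the exponent unchanged.

Under the model of Section 2 and Assumption 3.1, our contributions are as follows.

*(i)* We bound the Hellinger entropy of all mixtures of $k$-fold products of Hölder densities, for every $\alpha>0$. Its exponent is arbitrarily close to that of a single density.

*(ii)* We derive upper and lower regret bounds for arbitrary class sizes. For transfer from head to tail classes, they match on both sides of the threshold, up to $N^{o(1)}$ below it and up to constants above it.

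*(iii)* We determine the minimax regret for Zipf class sizes. It is governed by classes of polylogarithmic size, while the rarest classes are handled at a polynomial rate.

*(iv)* For equally likely classes below the threshold, we remove the population altogether. One estimator is within $n^{-\theta+o(1)}$ of every label-symmetric algorithm, on every fixed distribution of the model.

The results are statistical. Our estimators use the smoothness parameters and search over finite nets, and we make no claim of computational efficiency.

## 2 Classification Scenarios with Many Classes

**Notations.** Let $\mathcal X=[0,1]^d$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$, on the parameters in Assumption 3.1, and on $\xi$ or $\zeta$ where these occur. Integrals without a stated measure are taken with respect to the appropriate power of the measure $\mu$ below. We write
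$$g^{\otimes K}(x_1,\dots,x_K)=\prod_i g(x_i),\qquad H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2,\qquad \phi(u,v)=u\log\frac uv-u+v.$$

**Model.** There are $M\ge2$ classes. Class $y$ has density $g_y$ with respect to an unknown Borel probability measure $\mu$ on $\mathcal X$. The densities $g_1,\dots,g_M$ are drawn independently from an unknown distribution $\Pi$, the *population*.

The data $D$ consist of a sample $S_y$ of $n_y$ i.i.d. points from each class and an independent unlabeled sample $D^u$ of $\sum_yn_y$ i.i.d. points from $\mu$. If $\mu$ is the marginal law of the covariates, $D^u$ is ordinary unlabeled data and can be dispensed with (Remark 3.4). If $\mu$ is known, $D^u$ can be simulated. A test pair is generated by drawing $Y$ from a known label distribution $q$ and then $X$ from $g_Y\mu$.

**Regret.** The risk of a possibly randomized CCP estimator is $\mathcal R(\widehat q)=\mathbb E[-\log\widehat q(Y|X)]$, where the expectation includes the classes and the data. Define
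$$\mathrm{Reg}(\widehat q)=\mathcal R(\widehat q)-\inf_{\mathcal A}\mathcal R(\mathcal A),\qquad \mathfrak R=\inf_{\widehat q}\sup_{\mu,\Pi}\mathrm{Reg}(\widehat q).$$
The infimum over $\mathcal A$ covers all algorithms, including those designed for the particular pair $(\mu,\Pi)$. The supremum is over the pairs satisfying Assumption 3.1.

Given $D$, the test pair has density $q(y)s_y(x)$, where $s_y(x)=\mathbb E[g_y(x)\mid D]$. The optimal algorithm is therefore $q^*(y|x)\propto q(y)s_y(x)$. If $n_y=k$, then
$$s_y(x)=\frac{F_{k+1}(S_y,x)}{F_k(S_y)},\qquad F_K:=\int g^{\otimes K}\,\Pi(dg),\qquad F_0:=1.\tag{1}$$
Our estimators use positive scores $\widehat s_y$ that do not depend on $q$, and reweight them:
$$\widehat q(y|x)=\frac{q(y)\widehat s_y(x)}{\sum_j q(j)\widehat s_j(x)}.\tag{2}$$

### 2.1 Transfer Learning: From Head to Tail

There are $N$ head classes with $m$ examples each and $M_0$ tail classes with $k$ examples each, where $1\le k<m$ and $2\le M_0\le N$. The distribution $q$ is uniform on the tail classes.

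### 2.2 Many Equally Likely Classes

The training labels and the test label are uniform, and the sample size is Poisson with mean $n\ge M$. Equivalently, the $n_y$ are independent Poisson variables with mean $\lambda=n/M\ge1$, independent of the densities.

### 2.3 Long-Tailed Learning

The class sizes follow Zipf's law, $n_y=\lfloor(M/y)^\zeta\rfloor$ with $\zeta>0$, and $q$ is uniform.

## 3 Minimax Convergence Rates for Classification with Many Classes

**Assumption 3.1.** Let $\alpha>0$, $\beta\in[0,\infty)\setminus\{1\}$, $c_\beta\ge2^\beta$ and $L\ge L_0$, where $L_0=L_0(\alpha,d)\ge2$ is a sufficiently large constant. The population $\Pi$ is a Borel probability measure on the functions $g\ge0$ with $\int g=1$ that satisfy:

(i) *[Hölder Smoothness]* $\|g\|_{C^\alpha}\le L$.

(ii) *[Small Value Bound]* $\mu(g\le t)\le c_\beta t^\beta$ for all $t\in(0,1]$.

Here $\|g\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives up to order $\lceil\alpha\rceil-1$ and of the $(\alpha+1-\lceil\alpha\rceil)$-Hölder constants of those of top order.

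For fixed $M$, $\mu=P_X$ and $g_y=p(y|\cdot)/p(y)$, these are the conditions of Wen et al. (2025) up to constants. Condition (ii) is void for $\beta=0$. We exclude $\beta=1$ to avoid additional logarithms. Throughout,
$$b=\beta\wedge1,\qquad\theta=\frac{(1+b)\alpha}{(1+b)\alpha+d},\qquad\Lambda_k=(k+1)^{1-\theta},\qquad N_m=\#\{y:n_y\ge m\}.$$

A class with $k$ examples receives one of two scores. The *individual score* uses only its own sample and $D^u$ (Proposition 4.4). The *pooled score* is learned from the larger classes by noise-contrastive logistic regression (Gutmann & Hyvärinen, 2012), as follows.

Fix $m>k$. From each class with at least $m$ examples, form $B=\lfloor m/(k+1)\rfloor$ disjoint blocks $(Z_i,X_i)\in\mathcal X^k\times\mathcal X$. Give each block an independent fair sign $e_i$. If $e_i=-1$, replace $X_i$ by an unused point of $D^u$. For the finite class $\mathcal S$ of Proposition 4.3, put
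$$\widehat s\in\arg\min_{s\in\mathcal S}\sum_i\log\big(1+s(Z_i,X_i)^{-e_i}\big),\qquad\widehat s_y=\widehat s(S_y,\cdot)\quad\text{if }n_y=k.\tag{3}$$

**Theorem 3.2** (Upper Bound). *Let Assumption 3.1 hold. For every $\xi>0$ there is a constant $C$ such that, for all class sizes, some estimator of the form (2) satisfies $\mathrm{Reg}(\widehat q)\le C\sum_yq(y)\,r(n_y)$ for every $q$, where*
$$r(k)=(k+1)^{-\theta}\wedge\min_{m>k,\ N_m\ge1}e^{C\Lambda_k}N_m^{\xi}\Big((mN_m)^{-\theta}+N_m^{-1}\Big).\tag{4}$$

**Theorem 3.3** (Lower Bound). *Let Assumption 3.1 hold and let $k\ge1$. Suppose there are disjoint pairs of classes $\{y,y'\}$, of total $q$-probability $\pi$, with $q(y)=q(y')$ and $k\le n_y,n_{y'}\le2k$. Then the following hold, even if $\mu$ is known.*

*(i) $\mathfrak R\gtrsim\pi/(kM)$.*

*(ii) $\mathfrak R\gtrsim\pi n^{-\theta}$ whenever $n\ge\sum_yn_y$ and $n^{1-\theta}\ge128k$.*

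*(iii) $\mathfrak R\gtrsim\pi k^{-\theta}$ whenever $k^{1-\theta}\ge C_0\log M$, for a suitable constant $C_0$.*

**Remark 3.4.** Suppose that $\mu$ is the population marginal, that is, $F_1\equiv1$. Then Theorem 3.2 holds without $D^u$, with the first term of (4) replaced by $((k+1)\wedge N_1)^{-\theta}$. The populations used for parts (i) and (iii) of Theorem 3.3 satisfy $F_1\equiv1$.

Below, $C_1$ denotes a sufficiently large constant.

### 3.1 Transfer Learning

**Theorem 3.5** (Phase Transition). *In the setting of Section 2.1, let Assumption 3.1 hold. Then*
$$\mathfrak R=N^{o(1)}\big((Nm)^{-\theta}+N^{-1}\big)\qquad\text{if }N\to\infty\text{ and }k^{1-\theta}=o(\log N),$$
$$\mathfrak R\asymp k^{-\theta}\qquad\text{if }k^{1-\theta}\ge C_1\log N.$$
*Both statements are uniform in $m>k$.*

Below the threshold, the optimal $k$-shot rule is learned at the rate for one $d$-variate function and $Nm$ observations. The only further cost is $1/N$, for having seen finitely many classes. Above the threshold, the individual scores are already rate optimal. The regret can increase with $k$ because the oracle improves as well: it can identify a class from a list of shapes too long for the learner to have seen.

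### 3.2 Many Equally Likely Classes

**Theorem 3.6.** *In the setting of Section 2.2, let Assumption 3.1 hold. Then*
$$\mathfrak R=n^{-\theta+o(1)}\qquad\text{if }M\to\infty\text{ and }(n/M)^{1-\theta}=o(\log M),$$
$$\mathfrak R\asymp(M/n)^{\theta}\qquad\text{if }(n/M)^{1-\theta}\ge C_1\log M.$$

For bounded $M$ this is the rate $n^{-\theta}$ of Wen et al. (2025). The regret deteriorates as $M$ grows, until it is only a negative power of $\log n$. It then returns to $n^{-\theta+o(1)}$ once the classes are small enough.

### 3.3 Long-Tailed Learning

**Theorem 3.7.** *In the setting of Section 2.3, let Assumption 3.1 hold. Then, for all large $M$,*
$$\mathfrak R\asymp(\log M)^{-(\theta+1/\zeta)/(1-\theta)}.$$

The lower bound comes from classes of size about $(\log M)^{1/(1-\theta)}$. Classes smaller than this by a suitable constant factor make up all but a vanishing fraction of the labels. Their contribution to the upper bound is a negative power of $M$.

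### 3.4 Fixed Classes

Now let $g_1,\dots,g_M$ be a uniformly random ordering of a fixed list of densities satisfying Assumption 3.1 (i) and (ii). The algorithms $\mathcal A$ may depend on $\mu$ and on the list, and the supremum in $\mathfrak R$ runs over both.

**Theorem 3.8.** *Theorems 3.6 and 3.7 remain true in this model.*

In the setting of Section 2.2, call an algorithm *symmetric* if renaming the classes does not change its risk. Our estimator is symmetric, and the random ordering is immaterial for such algorithms. So in the first regime of Theorem 3.6, on each fixed distribution, no symmetric algorithm improves on our estimator by more than $n^{-\theta+o(1)}$. This includes algorithms built for that distribution.

## 4 Error Analysis

### 4.1 Reducing the Regret to Errors of the Scores

Let $\bar s=\sum_yq(y)s_y$ and $\widetilde s=\sum_yq(y)\widehat s_y$. Expanding the logarithms gives, pointwise in $x$,
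$$\sum_yq(y)\phi(s_y,\widehat s_y)=\bar s\,\mathrm{KL}\big(q^*(\cdot|x)\,\|\,\widehat q(\cdot|x)\big)+\phi(\bar s,\widetilde s).$$
The expected integral of the first term on the right is the regret, and the second term is nonnegative. Hence
$$\mathrm{Reg}(\widehat q)\le\sum_yq(y)\,\mathbb E\int\phi(s_y,\widehat s_y).\tag{5}$$
This holds for any joint law of the class densities.

For a function $s$ on $\mathcal X^k\times\mathcal X$, we measure the error by
$$h^2(s)=\int\Big(\sqrt{F_{k+1}(z,x)}-\sqrt{s(z,x)F_k(z)}\Big)^2.$$

### 4.2 Bounding the Sample Error

There are two sources of sample error: finitely many examples per class, and finitely many classes. The second is controlled by
$$\kappa_k=\max_{K\le k+1}\ \sup_{\mu,\Pi}\int\frac{\int(g^{\otimes K})^2\,\Pi(dg)}{F_K},\qquad 0/0:=0.$$

**Theorem 4.1** (Oracle inequality). *Let Assumption 3.1 hold. Let $\mathcal S$ be a finite class with values in $[\varepsilon,L]$, where $0<\varepsilon\le1$, and put $N=N_m\ge1$. The estimator (3) satisfies*
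$$\mathbb E\,h^2(\widehat s)\lesssim\log\frac{eL}{\varepsilon}\Big(\min_{s\in\mathcal S}h^2(s)+\frac{\kappa_k}N\Big)+\frac{\log|\mathcal S|}{NB}.$$
*The same holds if the training classes are sampled without replacement from a list on which $\Pi$ is uniform.*

**Proposition 4.2.** *Under Assumption 3.1, $\kappa_k\le e^{C\Lambda_k}$.*

### 4.3 Bounding the Approximation Error

**Proposition 4.3.** *For every $\xi>0$ there is a constant $C$ with the following property. For all $k\ge0$ and $\varepsilon\in(0,1]$ there is a class $\mathcal S$ with values in $[\varepsilon,L]$ and*
$$\log|\mathcal S|\le e^{C\Lambda_k}\,\varepsilon^{-(1-\theta)/\theta-\xi},$$
*such that $\min_{s\in\mathcal S}h^2(s)\lesssim\varepsilon$ for all $(\mu,\Pi)$ satisfying Assumption 3.1.*

This is the main step. We localize $g$ at the resolution available from $k$ examples and expand $g^{\otimes K}$ in a power series that records the finer scales. Truncating the series gives a linear space of approximants, and a linear space also contains their mixtures.

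Localization followed by Taylor expansion is used by Cohen & DeVore (2016), and the truncation is of hyperbolic cross type (Dũng et al., 2018). Here we must also handle small values of the densities and obtain the prefactor $e^{C\Lambda_k}$ in place of $e^{Ck}$. Centering each scale makes both possible.

### 4.4 The Individual Score

**Proposition 4.4.** *There is a positive score, computed from $k$ points of class $y$ and $k$ independent points from $\mu$, such that $\mathbb E\int\phi(g_y,\widehat s_y)\lesssim(k+1)^{-\theta}$ for every density $g_y$ satisfying Assumption 3.1 (i) and (ii).*

Since $\phi$ is convex in its first argument, the same bound holds for $\mathbb E\int\phi(s_y,\widehat s_y)$.

## 5 Conclusion and Future Work

For smooth classes, the rate exponent of standard CCP estimation persists when the classes of interest have only a few examples, provided performance is compared with the best achievable algorithm. It persists up to class sizes of order $(\log M)^{1/(1-\theta)}$ and fails beyond them.

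We have not determined the regret inside the critical window, where $k^{1-\theta}$ is a moderate multiple of $\log M$. Two further questions are whether an efficient algorithm attains these rates, and what changes when the size of a class depends on its shape.

## A Proofs

### A.1 Proofs Related to Section 4

We use two elementary bounds, valid for $u\ge0$ and $v>0$:
$$\phi(u,v)\le\frac{(u-v)^2}v,\qquad\phi(u,v)\lesssim\Big(1+\log_+\frac uv\Big)(\sqrt u-\sqrt v)^2.\tag{6}$$
The first follows from $\log x\le x-1$. The second holds because $\phi(x,1)/(\sqrt x-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log x$.

#### A.1.1 Localization

Fix $k$ and write $\Lambda=\Lambda_k\ge1$. Let $j_0\ge0$ be the least integer with $2^{j_0d}\ge\Lambda$, and put $\tau=2^{-j_0\alpha}\le1$. Since $(1+b)\alpha/d=\theta/(1-\theta)$,
$$\tau^{-d/\alpha}\le2^d\Lambda,\qquad(k+1)\tau^{1+b}\le\Lambda.\tag{7}$$

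Take a maximal $\tau$-separated set, in the supremum norm, among the nonnegative functions of $C^\alpha$-norm at most $L$. Add $2\tau$ to each element and call the resulting set $\mathcal N$. It does not depend on $\mu$. The entropy bound for Hölder balls (van der Vaart & Wellner, 1996, Theorem 2.7.1) gives $\log|\mathcal N|\lesssim\tau^{-d/\alpha}\lesssim\Lambda$.

To each admissible $g$, assign the first $\rho\in\mathcal N$ with $g+\tau\le\rho\le g+3\tau$, and put $\bar\rho=\rho/\int\rho$. As $1\le\int\rho\le1+3\tau$,
$$(g+\tau)/4\le\bar\rho\le g+3\tau,\qquad\|g-\bar\rho\|_\infty\lesssim\tau.\tag{8}$$
The small value bound and $\beta\ne1$ give
$$\int\frac{\tau^2}{g+\tau}\le\tau^2\Big(1+c_\beta\int_1^{1/\tau}v^{-\beta}dv\Big)\lesssim\tau^{1+b}.\tag{9}$$
Let $\mathbb E_\rho$ denote integration with respect to the appropriate power of $\bar\rho\mu$.

**Lemma A.1.** *Let $K\le k+1$.*

*(i) Suppose $f$ is complex valued, $\int f=1$ and $\|f-\bar\rho\|_\infty\le A\tau$. Then for $p\ge2$, $\mathbb E_\rho|(f/\bar\rho)^{\otimes K}|^p\le e^{C\Lambda}$, with $C$ depending also on $A$ and $p$.*

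*(ii) If $0<a<b$, then $\mathbb E_\rho[((g/\bar\rho)^{\otimes K})^{-a}]\le e^{C\Lambda}$, with $C$ depending also on $a$.*

*Proof.* By (7), it suffices to bound each quantity for $K=1$ by $1+C\tau^{1+b}$.

(i) Put $v=f/\bar\rho-1$. By (8) and (9), we have $|v|\le4A$, $\mathbb E_\rho v=0$ and $\mathbb E_\rho|v|^2\lesssim\tau^{1+b}$. On this disc, Taylor's theorem gives $|1+v|^p\le1+p\operatorname{Re}v+C|v|^2$. Now integrate.

(ii) Put $v=g/\bar\rho-1\le3$. Since $\mathbb E_\rho v=0$, we must bound the mean of $(1+v)^{-a}-1+av$. On $\{g\ge\tau\}$ we have $1+v\ge1/4$, so this expression is at most $Cv^2$, which has mean $O(\tau^{1+b})$. On $\{g<\tau\}$ we have $\bar\rho\le4\tau$, so the contribution is at most
$$4\tau\int_{\{g<\tau\}}\big((4\tau/g)^a+3\big)\lesssim\tau\sum_{i\ge0}2^{ia}(2^{-i}\tau)^b\lesssim\tau^{1+b}.\qquad\square$$

#### A.1.2 Proofs Related to Section 4.2

*Proof of Theorem 4.1.* Let $I$ be the set of training classes, and condition on their densities. Define $F^I_K$ and $h_I$ as $F_K$ and $h$, with $\Pi$ replaced by the empirical distribution of these densities.

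The $n'=NB$ examples $W_i=(Z_i,X_i,e_i)$ are independent. The average of their laws has density $F^\pm/2$ on $\{e=\pm1\}$, where $F^+=F^I_{k+1}$ and $F^-=F_k^I\otimes1$. Write $\bar{\mathbb E}$ for expectation under this average, and set
$$\eta_\pm=\frac{F^\pm}{F^++F^-},\qquad\sigma_+=\frac s{1+s},\qquad\sigma_-=\frac1{1+s},\qquad\ell_s=\log\frac{\eta_e}{\sigma_e},\qquad A(s)=1-\bar{\mathbb E}e^{-\ell_s/2}.$$

Let $\psi\in[0,\pi/2]$ be the angle between the unit vectors $\sqrt\eta$ and $\sqrt\sigma$. Then $A(s)=\bar{\mathbb E}(1-\cos\psi)$, and
$$1-\cos\psi\asymp\sin^2\psi=\frac{(\sqrt{F^+}-\sqrt{sF^-})^2}{(F^++F^-)(1+s)}.$$
Thus $A(s)\asymp h_I^2(s)$. Since $\sigma_\pm\ge\varepsilon/(1+L)$, inequality (6) also gives
$$\bar{\mathbb E}\ell_s=\bar{\mathbb E}\sum_\pm\phi(\eta_\pm,\sigma_\pm)\lesssim\log(eL/\varepsilon)A(s).$$

We next use the exponential moment argument of Barron & Cover (1991). Independence and the AM–GM inequality give
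$$\mathbb E\exp\Big(-\tfrac12\sum_i\ell_s(W_i)\Big)\le(1-A(s))^{n'}\le e^{-n'A(s)}.$$
Multiply by $e^{n'A(s)}$, sum over $s$, and apply Jensen's inequality. Because $\widehat s$ minimizes $\sum_i\ell_s(W_i)$, we obtain
$$n'\,\mathbb EA(\widehat s)\le\tfrac12\mathbb E\sum_i\ell_{\widehat s}(W_i)+\log|\mathcal S|\le\tfrac{n'}2\min_s\bar{\mathbb E}\ell_s+\log|\mathcal S|.$$
Hence, conditionally,
$$\mathbb Eh_I^2(\widehat s)\lesssim\log(eL/\varepsilon)\min_sh_I^2(s)+\log|\mathcal S|/n'.$$

By the triangle inequality, uniformly in $s\le L$,
$$|h(s)-h_I(s)|\le\Delta_I:=H(F_{k+1},F^I_{k+1})+\sqrt L\,H(F_k,F_k^I).$$
We have $H^2(F_K,F_K^I)\le\int(F_K^I-F_K)^2/F_K$. With or without replacement, the variance of a sample mean is at most the second moment divided by the sample size. Therefore
$$\mathbb E\Delta_I^2\lesssim\kappa_k/|I|.\tag{10}$$
Taking expectations over the classes completes the proof. $\square$

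*Proof of Proposition 4.2.* Split $\Pi$ according to the element $\rho$ assigned to $g$. Write $\langle\cdot\rangle$ for the conditional mean over one part of positive probability, and put $G=(g/\bar\rho)^{\otimes K}$. Bounding $F_K$ below by the contribution of each part shows that the integral defining $\kappa_k$ is at most
$$\sum_\rho\mathbb E_\rho\big[\langle G^2\rangle/\langle G\rangle\big].$$
There are at most $e^{C\Lambda}$ terms, so it suffices to bound each by $e^{C\Lambda}$.

If $b=0$, then $G\le(\int\rho)^K\le e^{3K\tau}\le e^{3\Lambda}$, and we are done.

If $b>0$, take $a=b/2$ and $p=1+1/a$. Hölder's inequality gives $\langle G^2\rangle\le\langle G\rangle^{1-1/p}\langle G^{p+1}\rangle^{1/p}$. A second application, together with $\langle G\rangle^{-a}\le\langle G^{-a}\rangle$, yields
$$\mathbb E_\rho\frac{\langle G^2\rangle}{\langle G\rangle}\le\big(\mathbb E_\rho\langle G^{p+1}\rangle\big)^{1/p}\big(\mathbb E_\rho\langle G^{-a}\rangle\big)^{1-1/p}.$$
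Lemma A.1 bounds both factors. $\square$

#### A.1.3 Proofs Related to Section 4.3

*Proof of Proposition 4.3.* Choose $R\in(1,2^\alpha)$, $t\in(0,2^{-d})$ and $a\in(0,b)$, taking instead $a=0$ if $b=0$, such that
$$\frac{\log(1/t)}{(1+a)\log R}\le\frac{1-\theta}\theta+\frac\xi2.\tag{11}$$
Fix $1\le K\le k+1$ and an integer $J\ge0$.

*Step 1: A centered expansion.* Let $V_j$ be the space of piecewise polynomials of degree less than $\alpha$ on the dyadic cubes of side $2^{-j}$. These spaces are nested, and $\dim V_j\lesssim2^{jd}$. Piecewise Taylor approximation gives $P_jg\in V_j$ with $\|g-P_jg\|_\infty\lesssim2^{-j\alpha}$. The function
$$\widetilde P_jg=P_jg+\Big(1-\int P_jg\Big)\bar\rho$$
has integral one and satisfies the same error bound, up to a constant.

Put $\delta_1=\widetilde P_{j_0+1}g-\bar\rho$, and $\delta_l=\widetilde P_{j_0+l}g-\widetilde P_{j_0+l-1}g$ for $l\ge2$. Then
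$$\int\delta_l=0,\qquad\|\delta_l\|_\infty\lesssim\tau2^{-l\alpha},\qquad\delta_l\in E_l:=V_{j_0+l}+\mathbb R\rho,\qquad\dim E_l\lesssim\Lambda2^{ld}.$$

For complex $|z|<2^\alpha$, define
$$g_{[z]}=\bar\rho+\sum_{l\ge1}z^l\delta_l,\qquad g_{[z]}^{\otimes K}=\sum_{i\ge0}z^iT_i,\qquad A_g=\sum_{i\le J}T_i.$$
Note that $g_{[1]}=g$. On $|z|=R$ we have $\int g_{[z]}=1$ and $\|g_{[z]}-\bar\rho\|_\infty\lesssim\tau$.

By Lemma A.1 (i) and Cauchy's integral formula, the $L^p(\mathbb E_\rho)$-norm of $T_i/\bar\rho^{\otimes K}$ is at most $e^{C\Lambda}R^{-i}$, for each fixed $p\ge2$. Summing over $i>J$ gives
$$\Big(\mathbb E_\rho\Big|\frac{g^{\otimes K}-A_g}{\bar\rho^{\otimes K}}\Big|^p\Big)^{1/p}\le e^{C\Lambda}R^{-J}.\tag{12}$$
The same formula in the supremum norm gives $\|A_g\|_\infty\le C^{k+1}$.

*Step 2: Counting dimensions.* Fix a basis of each $E_l$ and give its elements weight $l$. For each multiset of at most $K$ basis elements with total weight at most $J$, add copies of $\rho$ to obtain $K$ factors, and form the symmetrized tensor product. Since each $T_i$ is symmetric, $A_g$ lies in the span of these products.

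Using the generating function of multisets, and $t^l\le1/2$, their number is at most
$$t^{-J}\prod_{l\ge1}(1-t^l)^{-\dim E_l}\le t^{-J}\exp\Big(2\sum_lt^l\dim E_l\Big)\le t^{-J}e^{C\Lambda}.$$
Adding these spans over $\rho\in\mathcal N$ gives a linear space $W$ with $\dim W\le e^{C\Lambda}t^{-J}$. It contains every $A_g$ and does not depend on $\mu$.

*Step 3: Mixtures.* Suppose $b>0$, and take $a'\in(a,b)$ and $p\ge2$ with $(1+a)/p+a/a'\le1$. Hölder's inequality, (12) and Lemma A.1 (ii) with exponent $a'$ give
$$\int|g^{\otimes K}-A_g|^{1+a}(g^{\otimes K})^{-a}\le e^{C\Lambda}R^{-(1+a)J}.\tag{13}$$
For $b=a=0$, this follows directly from (12).

Put $A=\int A_g\,\Pi(dg)\in W$. The function $(u,v)\mapsto|u|^{1+a}v^{-a}$ is jointly convex, so (13) also holds with $(F_K,A)$ in place of $(g^{\otimes K},A_g)$. The quantity $(\sqrt{F_K}-\sqrt{A_+})^2$ is bounded both by $|F_K-A|$ and by $|F_K-A|^2/F_K$. It is therefore bounded by $|F_K-A|^{1+a}F_K^{-a}$, and
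$$H^2(F_K,A_+)\le e^{C\Lambda}R^{-(1+a)J}.$$

Let $J$ be the least integer for which the right side is at most $\varepsilon$. The ball of radius $C^{k+1}$ in $(W,\|\cdot\|_\infty)$ has an $\varepsilon$-net with at most $(3C^{k+1}/\varepsilon)^{\dim W}$ elements. Let $\mathcal F_K$ consist of their positive parts.

Every $F_K$ is within squared Hellinger distance $4\varepsilon$ of $\mathcal F_K$. By (11) and $k+1\le e^{C\Lambda}$,
$$\log|\mathcal F_K|\le e^{C\Lambda}\varepsilon^{-(1-\theta)/\theta-\xi}.$$
Put $\mathcal F_0=\{1\}$.

*Step 4: Ratios.* For $F'\in\mathcal F_{k+1}$ and $F''\in\mathcal F_k$, let $s_0=F'/F''$ where $F'<LF''$, and $s_0=L$ elsewhere. We claim that
$$\big|\sqrt{F_{k+1}}-\sqrt{s_0F_k}\big|\le\big|\sqrt{F_{k+1}}-\sqrt{F'}\big|+\sqrt L\,\big|\sqrt{F_k}-\sqrt{F''}\big|.$$
In the first case this is the triangle inequality. In the second case the left side equals $\sqrt{LF_k}-\sqrt{F_{k+1}}$, because $F_{k+1}\le LF_k$. The claim then follows by adding $\sqrt{F'}-\sqrt{LF''}\ge0$.

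Replacing $s_0$ by $s_0\vee\varepsilon$ changes $h$ by at most $\sqrt\varepsilon$. The class $\mathcal S$ of all such functions $s_0\vee\varepsilon$ has the required properties. $\square$

#### A.1.4 Proofs Related to Section 4.4

*Proof of Proposition 4.4.* Write $g=g_y$. Use $k$ fair signs to form $k$ i.i.d. binary examples, taking a point of the class for a positive sign and a reference point otherwise. The excess CE risk of the prediction $s/(1+s)$ is
$$\tfrac12\int\big[\phi(g,s)-\phi(1+g,1+s)\big].$$
The integrand is the Bregman divergence of a function with second derivative $1/(u(1+u))$, whereas $\phi$ corresponds to $1/u$. For $0<s\le L+3$, the excess risk is therefore comparable to $\int\phi(g,s)$. By (6) and (9), it is $O(\tau^{1+b})$ for some $s=\rho\in\mathcal N$.

We apply the progressive mixture rule (Yang & Barron, 1999) to the predictions $\rho/(1+\rho)$. That is, we average the posterior predictions after $0,\dots,k$ examples under the uniform prior on $\mathcal N$. On $k+1$ examples, the cumulative log loss of the posterior predictions exceeds that of any member by at most $\log|\mathcal N|$. By convexity and (7), the expected excess risk of their average is at most
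$$C\tau^{1+b}+\frac{\log|\mathcal N|}{k+1}\lesssim(k+1)^{-\theta}.$$
The odds of this average lie in $[\tau,L+3]$, and we take them as $\widehat s_y$. $\square$

### A.2 Proofs Related to Section 3

#### A.2.1 The Upper Bound

*Proof of Theorem 3.2.* Let $n_y=k<m$ and $N=N_m\ge1$. Put $\varepsilon=(Nm)^{-\theta}\vee N^{-1}$, and take $\mathcal S$ from Proposition 4.3 with $\xi/2$ in place of $\xi$.

The estimator $\widehat s$ is independent of $S_y$, and $S_y$ has density $F_k$. So (1) and (6) give
$$\mathbb E\int\phi(s_y,\widehat s_y)\lesssim\log(eL/\varepsilon)\,\mathbb Eh^2(\widehat s).$$
We have $NB\ge Nm/(2k+2)$, $(Nm)^{-1}\le\varepsilon^{1/\theta}$ and $\varepsilon^{-1}\le N$. Hence $\log|\mathcal S|/(NB)\le e^{C\Lambda_k}N^{\xi/2}\varepsilon$. Theorem 4.1 and Proposition 4.2 now yield
$$\log(eL/\varepsilon)\,\mathbb Eh^2(\widehat s)\le e^{C\Lambda_k}N^\xi\varepsilon.\tag{14}$$

For each $k$, use whichever of the individual score and the pooled scores attains the minimum in (4). This choice depends only on the class sizes. Conclude by (5) and Proposition 4.4. $\square$

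*Proof of Remark 3.4.* When $F_1\equiv1$, taking one point from each other nonempty class gives an i.i.d. sample from $\mu$, independent of class $y$. Apply Proposition 4.4 with $k\wedge(N_1-1)$ points.

For the pooled score we may assume $N\ge2$, since its bound exceeds one when $N=1$. Form $\lfloor N/2\rfloor$ pairs $(y,y')$ of training classes. Take the blocks from $y$ and the reference points from $y'$.

In the proof of Theorem 4.1, $F^-$ becomes an average of independent terms $g_y^{\otimes k}\otimes g_{y'}$. Their mean is $F_k\otimes1$, and their second moment increases by a factor of at most $L^2$. The rest of the proof is unchanged. $\square$

#### A.2.2 The Lower Bounds

*Proof of Theorem 3.3.* For one of the pairs, put
$$\eta=\frac{s_y}{s_y+s_{y'}},\qquad\widehat\eta=\frac{\widehat q(y|\cdot)}{\widehat q(y|\cdot)+\widehat q(y'|\cdot)}.$$
Let $\mathrm{Reg}_{y,y'}$ be the regret of $\widehat\eta$ when the test label is uniform on the pair. The chain rule and Pinsker's inequality give
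$$\mathrm{Reg}(\widehat q)\ge\sum_{\{y,y'\}}2q(y)\,\mathrm{Reg}_{y,y'},\qquad\mathrm{Reg}_{y,y'}\ge\mathbb E\int(s_y+s_{y'})(\eta-\widehat\eta)^2.\tag{15}$$
It suffices to bound the average of $\mathrm{Reg}_{y,y'}$ under a prior on $\Pi$ that depends only on $k$, $M$ and $n$.

We use the following two-point bound. Suppose that two data laws $P,P'$ have real targets $\eta,\eta'$, possibly depending on the data, with $|\eta-\eta'|\ge\delta$ on an event $G$. Then
$$\mathbb E_P(\eta-\widehat\eta)^2+\mathbb E_{P'}(\eta'-\widehat\eta)^2\ge\frac{\delta^2}2\int_G dP\wedge dP'\ge\frac{\delta^2}2\big(P(G)-\mathrm{TV}(P,P')\big).\tag{16}$$
We also use $\int dP\wedge dP'\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). Put $o_+=(2/3,\dots,2/3)$ and $o_-=(1,\dots,1)$.

*Part (i).* Let $\mu$ be uniform on $\{o_+,o_-\}$, and let $\gamma=1/(2\sqrt k)$. For $\chi\in\{-1,0,1\}$, take a smooth density with values $1\pm\chi\gamma$ at $o_\pm$. Let $\Pi_\omega$ give probability $1-\omega$ to $\chi=0$ and $\omega/2$ to each of $\chi=\pm1$. We compare $\omega=1/2$ with $\omega=1/2+\delta$, where $\delta=c/\sqrt M$. The KL divergence between the data laws is $O(c^2)$.

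Let $Z_\pm$ be the likelihood ratio of $\chi=\pm1$ against $\chi=0$, evaluated on $S_y$. Put $U_y=(Z_+-Z_-)/2$ and $V_y=(Z_++Z_-)/2$. Then
$$s_y(o_+)=1+\frac{\gamma\omega U_y}{1-\omega+\omega V_y},\qquad\partial_\omega s_y(o_+)=\frac{\gamma U_y}{(1-\omega+\omega V_y)^2}.$$
Under $\chi=0$,
$$\mathbb EU_y^2=\tfrac12\big((1+\gamma^2)^{n_y}-(1-\gamma^2)^{n_y}\big)\ge\tfrac14,\qquad\mathbb EV_y^4\le(1+7\gamma^2)^{n_y}\le e^{7/2}.$$
Since $|U_y|\le V_y$, it follows that $\mathbb E[U_y^2;V_y>24]\le1/16$. Hence $\{|U_y|\ge1/4,\ V_y\le24\}$ has probability bounded below. The two signs of $U_y$ are symmetric. Therefore
$$G=\{U_y\ge1/4,\ U_{y'}\le-1/4,\ V_y\vee V_{y'}\le24\}$$
has probability bounded below under $\Pi_{1/2}$.

On $G$, increasing $\omega$ by $\delta$ raises $s_y(o_+)$ by at least a constant times $\gamma\delta$ and lowers $s_{y'}(o_+)$. Both remain in $[1/2,3/2]$, so $\eta(o_+)$ moves by at least a constant times $\gamma\delta$. For small $c$, (15) and (16) give an average pair regret of at least a constant times $\gamma^2\delta^2\asymp1/(kM)$.

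*Construction for parts (ii) and (iii).* For an integer $\ell\ge1$, let $\nu=\ell^d$ and redefine $\tau=c_0\ell^{-\alpha}$, with $c_0\le1/4$. Choose $2\nu$ points $x_{i,\pm}\in[0,1/3]^d$ at mutual distance at least $1/(6\ell)$. Put
$$(v,w)=\begin{cases}(2\tau,\ \tau^\beta/2),&\beta<1,\\(1,\ 1/2),&\beta>1,\end{cases}\qquad u=\frac{1-wv}{1-w}\in[1,2].$$
In both cases $\tau\le v/2$ and $w\tau^2/v\asymp\tau^{1+b}$.

Let $\mu$ give mass $w/(2\nu)$ to each $x_{i,\pm}$ and mass $(1-w)/2$ to each $o_\pm$. For $\sigma\in\{\pm1\}^\nu$ and $\chi=\pm1$, set
$$g_{\sigma,\chi}(x_{i,\pm})=v\pm\sigma_i\tau,\qquad g_{\sigma,\chi}(o_\pm)=u(1\pm\chi/2).$$
Extend these functions by adding disjointly supported smooth bumps to the constant $v$. They take values in $[\tau,3]$, integrate to one, and have $C^\alpha$-norm bounded in terms of $\alpha$ and $d$.

On the support of $\mu$, values below $1/2$ occur only if $\beta<1$. Such values are at least $\tau$ and have total mass at most $\tau^\beta$. So Assumption 3.1 holds.

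Flipping one $\sigma_i$ changes the density by an amount of order $\tau^{1+b}/\nu$, both in KL divergence and in $H^2$.

*Part (ii).* Take $\ell=\lceil n^{(1-\theta)/d}\rceil$ and draw $\sigma$ uniformly. Let $\Pi_\sigma$ be the law of $g_{\chi\sigma,\chi}$ for a fair sign $\chi$. Flipping $\sigma_i$ changes the data law by $O(n\tau^{1+b}/\nu)=O(c_0)$ in KL divergence. We fix $c_0$ so small that the total variation distance is at most $1/64$.

Let $\bar\chi_y=\mathbb E[\chi_y\mid S_y]$ under $\Pi_\sigma$. Then $s_y(x_{i,+})=v+\tau\sigma_i\bar\chi_y$. The first point of $S_y$ lies in $\{o_+,o_-\}$ with probability at least $1/2$. Given only that point, the conditional mean of $\chi_y$ is then $\pm1/2$. Thus $\mathbb E\bar\chi_y^2\ge1/8$.

The variables $\bar\chi_y$ and $\bar\chi_{y'}$ are independent, centered and bounded by one. Hence $|\bar\chi_y-\bar\chi_{y'}|\ge1/4$ with probability at least $3/64$.

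Let $G$ be the intersection of this event with the event that $S_y$ and $S_{y'}$ avoid $x_{i,\pm}$. The latter fails with probability at most $2k/\nu\le1/64$, so $P(G)\ge1/32$. On $G$, flipping $\sigma_i$ leaves $\bar\chi_y$ and $\bar\chi_{y'}$ unchanged. It therefore reverses the sign of
$$\eta(x_{i,+})-\frac12=\frac{\tau\sigma_i(\bar\chi_y-\bar\chi_{y'})}{2(s_y+s_{y'})(x_{i,+})}.$$
This quantity has modulus at least $\tau/(24v)$, because $v\le s_y+s_{y'}\le3v$ at this point.

Apply (16), average over $\sigma$, and sum over $i$. By (15), the average pair regret is at least a constant times $w\tau^2/v\asymp n^{-\theta}$.

*Part (iii).* Take $c_0=1/4$ and $\ell=\lceil k^{(1-\theta)/d}\rceil$, so that $k\tau^{1+b}\asymp\nu\asymp k^{1-\theta}$. The function $\bar g=(g_{\sigma,1}+g_{-\sigma,1})/2$ does not depend on $\sigma$. The function $g_\circ=(8-\bar g)/7\ge5/7$ is an admissible density.

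Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^M$. Let $\Pi$ give mass $7/8$ to $g_\circ$ and mass $1/(16M)$ to each of the $2M$ *codewords* $g_{\pm\sigma^j,1}$. Then $F_1\equiv1$.

Let $\mathcal E(\widehat\eta)$ be the pair risk of $\widehat\eta$ minus that of $g_y/(g_y+g_{y'})$, averaged also over $\Pi$. The average pair regret equals $\mathcal E(\widehat\eta)-\mathcal E(\eta)$.

We first bound $\mathcal E(\widehat\eta)$ from below. With probability bounded below, both classes of the pair select codewords and no other class selects the index $j$ chosen by $y$. Condition on all the selections, on this event, and on all sign vectors except $\sigma^j$. The sign vector of class $y$ is then uniform and affects only $S_y$.

Flipping its $i$th coordinate changes the data law by $O(k\tau^{1+b}/\nu)=O(1)$ in KL divergence. It changes $g_y/(g_y+g_{y'})$ at $x_{i,+}$ by at least $\tau/(9v)$. Pinsker's inequality and the first inequality of (16), summed over $i$, give
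$$\mathcal E(\widehat\eta)\gtrsim w\tau^2/v\asymp\tau^{1+b}\asymp k^{-\theta}.$$

We next bound $\mathcal E(\eta)$ from above. An algorithm that knows $\Pi$ can identify the density of each class by maximum likelihood. A competitor $g'$ has likelihood at least that of the true density $g$ with probability at most $\exp(-kH^2(g,g')/2)$. There are three cases.

- For codewords with different indices, $kH^2$ is at least a constant times their Hamming distance, which is $\mathrm{Bin}(\nu,1/2)$.
- For antipodal codewords, $kH^2\gtrsim\nu$.
- For $g_\circ$ and a codeword, $kH^2\gtrsim k\gtrsim\nu$, since $g_\circ(o_+)<1$ and $g_{\sigma,1}(o_+)\ge3/2$.

In each case the averaged error probability is at most $e^{-c\nu}$. The plug-in rule has no excess risk when both classes are identified, and it always predicts probabilities of at least $\tau/6$. Since $\eta$ is optimal,
$$\mathcal E(\eta)\le4Me^{-c\nu}\log(6/\tau).$$
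Finally, $\nu\ge C_0\log M\ge C_0\log2$ and $\tau=\nu^{-\alpha/d}/4$. For large $C_0$, this upper bound is at most half of the lower bound for $\mathcal E(\widehat\eta)$. $\square$

#### A.2.3 Proofs Related to Sections 3.1–3.3

*Proof of Theorem 3.5.* The upper bounds follow from Theorem 3.2. In the first regime, $e^{C\Lambda_k}=N^{o(1)}$ for each fixed $\xi$, and $\xi$ is arbitrary.

For the lower bounds, pair the tail classes, so that $\pi\ge2/3$. We have $M\le2N$ and may take $n=2Nm$. In the first regime $k=N^{o(1)}$, so parts (i) and (ii) of Theorem 3.3 give the claim. In the second regime, use part (iii). $\square$

*Proof of Theorem 3.6.* Apply Theorem 3.2 conditionally on the class sizes. The individual scores give $\mathbb E(n_y+1)^{-\theta}\le\lambda^{-\theta}$, which proves the upper bound in the second regime.

In the first regime, put $k_*=\lceil2\lambda+2\log M\rceil$. Then $\mathbb P(n_y>k_*)\le M^{-2}$ and $\Lambda_{k_*}=o(\log M)$. For $k\le k_*$, taking $m=k+1$ in (4) gives
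$$r(k)\le M^{\xi+o(1)}(1+N_{k+1})^{-\theta}.$$
Given $n_y=k$, the variable $N_{k+1}$ is $\mathrm{Bin}(M-1,\mathbb P(n_y>k))$. Also $\mathbb P(n_y=k)/\mathbb P(n_y>k)\le(k+1)/\lambda\le k+1$. Thus
$$\mathbb E\,\frac{\mathbf 1\{n_y\le k_*\}}{1+N_{n_y+1}}\le\sum_{k\le k_*}\frac{\mathbb P(n_y=k)}{M\,\mathbb P(n_y>k)}\le\frac{(k_*+1)^2}M.$$
Jensen's inequality and $n=M^{1+o(1)}$ complete the upper bound.

For the lower bounds, put $k=\lceil2\lambda/3\rceil$ and fix $\lfloor M/2\rfloor$ disjoint pairs. For a given pair, both sizes lie in $[k,2k]$ with probability bounded below. Given this, the total sample size is at most $6n$ with probability at least $1/2$, by Markov's inequality.

The priors in the proof of Theorem 3.3, with $6n$ in place of $n$, do not depend on the realized sizes. We may therefore average its pairwise bounds over the sizes. Parts (ii) and (iii) give the two claims. $\square$

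*Proof of Theorem 3.7.* Here $N_m=\lfloor Mm^{-1/\zeta}\rfloor$. Take $\xi=\theta/2$ and $k_*=\lfloor(c\log M)^{1/(1-\theta)}\rfloor$, with $c$ so small that $e^{C\Lambda_{k_*}}\le M^{\theta/8}$ for large $M$.

For $k\le k_*$ we have $N_{k+1}\ge\sqrt M$, so $r(k)\le2M^{-\theta/8}$. The remaining classes form a fraction at most $k_*^{-1/\zeta}$, and each has $r(n_y)\le k_*^{-\theta}$. This proves the upper bound.

For the lower bound, take $k=\lceil(C_0\log M)^{1/(1-\theta)}\rceil$. There are $N_k-N_{2k+1}\gtrsim Mk^{-1/\zeta}$ classes with sizes in $[k,2k]$. Theorem 3.3 (iii) gives $\mathfrak R\gtrsim k^{-\theta-1/\zeta}$. $\square$

#### A.2.4 Proofs Related to Section 3.4

*Proof of Theorem 3.8.* Independent classes can be generated by first drawing a list and then ordering it at random. Knowing the list can only reduce the optimal risk. Hence the lower bounds carry over.

For the upper bounds, we compare the oracle with a rule that treats the classes separately, following the strategy of Han et al. (2025). Let $\Pi$ be uniform on the list. Inequality (5), the bound for individual scores, and (14) remain valid. Only the passage from $h^2(\widehat s)$ to the regret needs a new argument.

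*Step 1: Conditioning.* Fix a size $k$ for which the pooled score is used, and put $I=\{y:n_y=k\}$ and $M_k=|I|\ge1$. Condition on the densities and samples of all classes outside $I$, on $D^u$, and on the auxiliary signs. This fixes $\widehat s$, and the densities in $I$ are a uniform ordering of the remaining list.

Let $s'_y$ be the conditional mean of $g_y$ given this information and $S_I=(S_y)_{y\in I}$. By convexity, replacing $s_y$ by $s'_y$ can only increase $\mathbb E\int\phi(s_y,\widehat s_y)$.

Put $s^I_y=F^I_{k+1}(S_y,\cdot)/F_k^I(S_y)$. This is the conditional mean of $s'_y$ given $S_y$, so
$$\mathbb E\int\phi(s'_y,\widehat s_y)=\mathbb E\int\phi(s'_y,s_y^I)+\mathbb E\int\phi(s_y^I,\widehat s_y).\tag{17}$$
After the conditioning is removed, (6) and (10) bound the last term by a constant times
$$\log(eL/\varepsilon)\big(\mathbb Eh^2(\widehat s)+\kappa_k/M_k\big).$$

*Step 2: Dependence between the classes.* Give each class in $I$ one additional point $X_y$. Let $\Psi$ be the KL divergence of the conditional law of $(S_y,X_y)_{y\in I}$ from $(F^I_{k+1})^{\otimes M_k}$. Apply the chain rule, revealing $S_I$ first and then the $X_y$ one at a time. Convexity of the KL divergence gives
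$$\sum_{y\in I}\mathbb E\int\phi(s'_y,s^I_y)\le\Psi.$$

We bound $\Psi$ by the permanent method of Han & Niles-Weed (2024). Let $f_1,\dots,f_{M_k}$ be the $(k+1)$-fold products of the remaining densities, and put
$$A_{ij}=\frac1{M_k}\int\frac{f_if_j}{F^I_{k+1}}.$$
This matrix is positive semidefinite and doubly stochastic. Its eigenvalues $\lambda_i$ therefore lie in $[0,1]$, and their sum is at most $\kappa_k$. Expanding the squared likelihood ratio of the two laws gives
$$e^\Psi\le1+\chi^2=\frac{M_k^{M_k}}{M_k!}\operatorname{Perm}(A).$$

By Wick's formula, $\operatorname{Perm}(A)=\mathbb E\prod_i|\Gamma_i|^2$ for a circular complex Gaussian vector $\Gamma$ with covariance $A$. With $t=M_k/(M_k+1)$, the AM–GM inequality yields
$$e^\Psi\le\frac{\mathbb E\|\Gamma\|^{2M_k}}{M_k!}\le t^{-M_k}\,\mathbb Ee^{t\|\Gamma\|^2}=t^{-M_k}\prod_i(1-t\lambda_i)^{-1}\le e\,(M_k+1)^{\kappa_k}.$$
The last step uses the convexity of $x\mapsto-\log(1-tx)$ on $[0,1]$.

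*Step 3: Conclusion.* Sum (17) over $y\in I$, and use (14) and Proposition 4.2. For uniform $q$, the bound of Theorem 3.2 increases by at most $e^{C\Lambda_k}\log(2M)/M$ for each pooled size $k$.

The proofs of Theorems 3.6 and 3.7 need pooled scores only for $k\le k_*$. In the first regime of Theorem 3.6, the total increase is $M^{-1+o(1)}$, and the second regime uses no pooled scores. In Theorem 3.7, the increase is at most $M^{-1/2}$ after reducing $c$. Both increases are negligible. $\square$
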